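\documentclass[3p,number]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\xs}{\tilde{\bs{x}}_s}
\newcommand{\xf}{\bs{x}_f}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}

\begin{document}
\begin{frontmatter}
\title{The Gr\"une--Meurer theorem on finite-dimensional output stabilization --- a short proof by Abel summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of a theorem of Gr\"une and Meurer on diagonal systems with real eigenvalues $\lambda_k\downarrow-\infty$ and input and output coefficients $b_k$, $c_k$. Under growth and cancellation conditions on these data, the theorem states that an observer-based controller designed for sufficiently many modes is exponentially stabilizing, provided its gains and the decay of the nominal closed loop are uniform in the number of modes. One integral identity bounds the $L^2$ gain of the residual modes by segments of the static gain series $\sum c_kb_k/\lambda_k$, even if this series converges only conditionally. In-domain and boundary control are thus treated at once, and a single contraction yields existence, uniqueness and exponential decay. The proof needs only the convergence of this series and of $\sum c_k^2/|\lambda_k|$ and $\sum b_k^2/\lambda_k^2$. These weaker conditions also hold for a diffusion-reaction equation with Dirichlet control and a sensor at an irrational point.
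\end{abstract}
\end{frontmatter}

\section{Introduction}

A controller designed for finitely many modes of a distributed parameter system also excites the remaining ones. Their contribution to the measurement re-enters the observer, and this spillover loop can be unstable. For parabolic systems a classical remedy is to include sufficiently many stable modes in the observer, see, e.g., \cite{Sakawa}. Gr\"une and Meurer \cite[Theorem 5.1]{GM} proved that this remedy works for a class of diagonal systems that includes Dirichlet boundary control with point measurement. Their small-gain proof works with supremum norms in time and rests on six lemmas. It treats in-domain and boundary control separately, uses Descartes' rule of signs for the latter, and passes from boundedness to decay by a discrete-time iteration.

Several other approaches are related. Treating the residual modes as a perturbation that is small in $H^\infty$ goes back at least to Curtain and Glover \cite{CG}. Selivanov and Fridman \cite{SF} compute the $L^2$ gain of the residual modes of a heat equation with Neumann control. This is the closest earlier argument. In the linear case their gain is a tail of $\sum|c_kb_k/\lambda_k|$, a series that diverges for Dirichlet control with point measurement. Xia et al.\ \cite{Xia} use exponentially weighted gains involving derivatives of the input, for bounded input operators. Dirichlet control is covered by the Lyapunov designs of Katz and Fridman \cite{KF} and Lhachemi and Prieur \cite{LP} and by the Galerkin design of Natarajan and Paunonen \cite{NP}. These controllers contain an additional integrator or filters and so differ from the one in \cite{GM}.

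The present note shows that absolute convergence is unnecessary. For real eigenvalues, the $L^2$ gain of a finite group of stable modes is at most $\pi/2$ times the largest tail of its static gain sum, taken \emph{with signs}. Given this inequality, the theorem of \cite{GM} follows from one contraction in a weighted $L^2$ space. The complete proof consists of Lemmas \ref{lem:H} and \ref{lem:abel} and the proof of Theorem \ref{thm:main}, and it uses no result of \cite{GM}.

The tools themselves are old. Small-gain arguments with exponential weights are found in \cite{DV}. The identity in Lemma \ref{lem:abel} is a form of Abel summation, and the bounded variation estimate behind it is familiar from multipliers on conditional bases \cite{BC}, \cite[Section 9.1]{Haase}. The contribution is the application of this estimate to spillover.

Section \ref{sec:proto} recalls a prototype system and Section \ref{sec:model} the abstract model. Section \ref{sec:aux} contains the assumptions and the two lemmas, and Section \ref{sec:main} the main result. Section \ref{sec:ex} returns to the prototype. The appendix, which the main proof does not use, weakens the assumption on the controller.

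\subsection*{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm, the $\ell^2$ norm and the induced matrix norm. For $\gamma>0$ and a given horizon $0<T\le\infty$ put
\[
\|f\|_\gamma^2:=\int_0^T e^{2\gamma t}\|f(t)\|^2\,dt .
\]
Series are summed in their natural order. Where $\lambda_k$ occurs in a denominator, the finitely many indices with $\lambda_k=0$ are omitted.

\section{A prototype system}\label{sec:proto}

The guiding example of \cite{GM} in the boundary control case is
\begin{equation}\label{eq:pde}
\partial_tx=\partial_z^2x+rx,\qquad \partial_zx|_{z=0}=0,\qquad x|_{z=1}=u,\qquad y=x|_{z=\xi},
\end{equation}
with $z\in(0,1)$, $r\in\R$ and $\xi\in[0,1)$. Let $\sigma_k=(k-\frac12)\pi$. In the orthonormal basis $\sqrt2\cos(\sigma_kz)$ of $L^2(0,1)$ the system has the form \eqref{eq:plant} below, with
\[
\lambda_k=r-\sigma_k^2,\qquad b_k=\sqrt2\,\sigma_k\sin\sigma_k,\qquad c_k=\sqrt2\cos(\sigma_k\xi).
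\]
The terms $c_kb_k/\lambda_k$ oscillate with amplitude of order $1/k$. A proof that covers this example therefore has to keep the cancellation between different modes.

\section{An abstract model}\label{sec:model}

\subsection{Problem setup}
Consider the system
\begin{equation}\label{eq:plant}
\dot x_k=\lambda_kx_k+b_ku\quad(k\in\N),\qquad y=\sum_{k\ge1}c_kx_k
\end{equation}
on $\ell^2$, with real coefficients and $\lambda_1\ge\lambda_2\ge\dots\to-\infty$. In \cite{GM} the $x_k$ are the coordinates of the state in a Riesz basis of a Hilbert space $X$. The norms of $X$ and $\ell^2$ are then equivalent, so stability in $\ell^2$ and in $X$ are the same property. As in \cite{GM}, input and output are scalar; see Remark \ref{rem:mimo} for the general case.

\subsection{Controller and closed loop}
Let $\bs x_s$, $\bs b_s$, $\bs c_s$ be the columns formed by the first $n$ of the $x_k$, $b_k$, $c_k$. Put $\Lambda_s=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\xf=(x_k)_{k>n}$. The controller is
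\[
\dot{\hat{\bs x}}_s=\Lambda_s\hat{\bs x}_s+\bs b_su+L(y-\bs c_s^T\hat{\bs x}_s),\qquad u=-K\hat{\bs x}_s,
\]
where the row $K$ and the column $L$ may depend on $n$. With $\bs e_s=\bs x_s-\hat{\bs x}_s$ and $\xs=(\bs x_s,\bs e_s)$, the closed loop is the interconnection of a slow and a fast subsystem,
\begin{subequations}\label{eq:cl}
\begin{align}
\dot{\tilde{\bs x}}_s&=\widetilde A\xs+\widetilde Ly_f, & u&=-K(\bs x_s-\bs e_s),\label{eq:slow}\\
\dot x_k&=\lambda_kx_k+b_ku\quad(k>n), & y_f&=\sum_{k>n}c_kx_k,\label{eq:fast}
\end{align}
\end{subequations}
where
\[
\widetilde A=\begin{pmatrix}\Lambda_s-\bs b_sK&\bs b_sK\\0&\Lambda_s-L\bs c_s^T\end{pmatrix},\qquad
\widetilde L=\begin{pmatrix}0\\-L\end{pmatrix}.
\]
A \emph{solution} is a continuous map $(\xs,\xf):[0,\infty)\to\R^{2n}\times\ell^2$ for which the series $y_f$ converges in $L^2_{\rm loc}[0,\infty)$ and the differential equations hold in integrated form. By Remark \ref{rem:sol}, this includes the solutions considered in \cite{GM}.

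\section{Assumptions and auxiliary estimates}\label{sec:aux}

\begin{assumption}\label{ass}
The following conditions are taken from \cite[Assumption 4.1]{GM}.
\begin{itemize}
\item[(A1)] There are $\kappa,M,\tilde\lambda>0$, independent of $n$, such that $\|K\|,\|L\|\le\kappa$ and $\|e^{\widetilde At}\|\le Me^{-\tilde\lambda t}$ for all $t\ge0$.
\item[(A2)] The sequence $(c_k)$ is bounded and $\sum1/|\lambda_k|<\infty$.
\item[(A3)] One of two alternatives holds.
\begin{itemize}
\item[(a)] $b_k/\lambda_k=O(k^{-\alpha})$ for some $\alpha>1$.
\item[(b)] $b_k=O(k)$, $1/\lambda_k=O(k^{-2})$, and there are $d\in\N$ and a partition of $\N$ into blocks $S_j$ with $\max S_j-\min S_j\le d$ and $\sum_{k\in S_j}c_kb_k/\lambda_k=O(j^{-2})$.
\end{itemize}
\end{itemize}
\end{assumption}

In \cite{GM}, alternative (b) is a list of four conditions, which the proof there takes to hold jointly.\footnote{The list is introduced with the word ``any'', but it cannot be read as a disjunction. The data $\lambda_k=-4^k$, $b_k=c_k=2^k$ satisfy the standing assumptions of \cite{GM}, the summability of $1/|\lambda_k|$, and the first listed condition $\sum b_k/\lambda_k<\infty$. Yet $c_kx_k(t)\to u(t)$ as $k\to\infty$ for continuous $u$ and $t>0$, so the output series diverges whenever $u(t)\neq0$.} Only the second and part of the fourth are retained here. The admissibility of the input and output operators assumed in \cite{GM} is not needed either. The proof in \cite{GM} uses the independence of both $M$ and $\tilde\lambda$ from $n$, as stated in (A1). The appendix shows that bounded gains and a uniform margin for the eigenvalues of $\widetilde A$ are in fact enough.

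Conditions (A2) and (A3) enter only through the following consequence.

\begin{lemma}\label{lem:H}
If (A2) and (A3) hold, then
\begin{equation}\tag{H}\label{H}
\sum_k\frac{c_k^2}{|\lambda_k|}<\infty,\qquad \sum_k\frac{b_k^2}{\lambda_k^2}<\infty,\qquad \sum_k\frac{c_kb_k}{\lambda_k}\ \text{ converges.}
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from (A2) and $b_k/\lambda_k=O(1/k)$. In case (a) the third series converges absolutely. In case (b) its $N$th partial sum consists of the blocks contained in $\{1,\dots,N\}$ and of some terms with $N-d<k\le N$. As $N\to\infty$, the first part converges because the block sums are absolutely summable, and the second tends to zero because the terms do.
\end{proof}

The next lemma is the key estimate. It concerns only finitely many modes.

\begin{lemma}\label{lem:abel}
Let $0<\nu_p\le\dots\le\nu_q$, $0<T\le\infty$, $f\in L^2(0,T)$ and $\dot w_k=-\nu_kw_k+b_kf$ for $p\le k\le q$. Then
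\[
\bigg\|\sum_{k=p}^qc_kw_k\bigg\|_{L^2(0,T)}\le
\bigg(\sum_{k=p}^q\frac{c_k^2}{2\nu_k}\bigg)^{\frac12}\bigg(\sum_{k=p}^qw_k(0)^2\bigg)^{\frac12}
+\frac\pi2\max_{p\le m\le q}\bigg|\sum_{k=m}^q\frac{c_kb_k}{\nu_k}\bigg|\,\|f\|_{L^2(0,T)}.
\]
\end{lemma}

\begin{proof}
Extending $f$ by zero, we may take $T=\infty$. The free response $\sum c_kw_k(0)e^{-\nu_kt}$ has norm at most $\sum|c_kw_k(0)|/\sqrt{2\nu_k}$, and the Cauchy--Schwarz inequality gives the first term.

The forced response is obtained from $f$ by the Fourier multiplier $G(\omega)=\sum_{k=p}^q c_kb_k/(\nu_k+i\omega)$. For $\omega\ne0$ we have $\frac{\nu}{\nu+i\omega}=\int_0^\nu\frac{i\omega}{(\rho+i\omega)^2}\,d\rho$, and hence
\begin{equation}\label{eq:abel}
G(\omega)=\int_0^\infty\bigg(\sum_{k:\,\nu_k>\rho}\frac{c_kb_k}{\nu_k}\bigg)\frac{i\omega}{(\rho+i\omega)^2}\,d\rho .
\end{equation}
Since the $\nu_k$ are ordered, the inner sum is empty or runs over $m\le k\le q$ for some $m$. Moreover, $\int_0^\infty|\omega|/(\rho^2+\omega^2)\,d\rho=\pi/2$. Plancherel's theorem now gives the second term.
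\end{proof}

\section{Main result}\label{sec:main}

By Lemma \ref{lem:H}, the following theorem contains \cite[Theorem 5.1]{GM}.

\begin{theorem}\label{thm:main}
Let (A1) and \eqref{H} hold, and let $0<\gamma<\tilde\lambda$. Then there are $n_0$ and $C>0$ such that, for all $n\ge n_0$ and all initial values in $\R^{2n}\times\ell^2$, the closed loop \eqref{eq:cl} has a unique solution, and
\[
\|\xs(t)\|+\|\xf(t)\|\le Ce^{-\gamma t}\big(\|\xs(0)\|+\|\xf(0)\|\big),\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
Put $\nu_k=-\lambda_k-\gamma$. For large $k$ the ratio $|\lambda_k|/\nu_k$ is positive, monotone and bounded. Hence \eqref{H} also holds with $\nu_k$ in place of $\lambda_k$, the third part by Abel's test. The quantities
\[
\eta_n=\bigg(\sum_{k>n}\frac{c_k^2}{2\nu_k}\bigg)^{\frac12},\qquad
\beta_n=\bigg(\sum_{k>n}\frac{b_k^2}{\nu_k^2}\bigg)^{\frac12},\qquad
\varepsilon_n=\sup_{n<p\le q}\bigg|\sum_{k=p}^q\frac{c_kb_k}{\nu_k}\bigg|
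\]
therefore decrease to zero for large $n$. Set $a=\tilde\lambda-\gamma$ and $g=\sqrt2M\kappa^2/a$. Choose $n_0$ with $\nu_{n_0+1}>0$ and $\pi g\varepsilon_{n_0}\le1$. Fix $n\ge n_0$, the initial values and a horizon $T\le\infty$.

\emph{Step 1: the fast subsystem.} Drive \eqref{eq:fast} by any $u$ with $\|u\|_\gamma<\infty$. Lemma \ref{lem:abel} with $w_k=e^{\gamma t}x_k$ and $f=e^{\gamma t}u$ gives
\[
\bigg\|\sum_{k=p}^qc_kx_k\bigg\|_\gamma\le\eta_{p-1}\|\xf(0)\|+\frac\pi2\varepsilon_{p-1}\|u\|_\gamma,\qquad n<p\le q .
\]
By the Cauchy criterion the series $y_f$ converges in $\|\cdot\|_\gamma$, and
\begin{equation}\label{eq:gainf}
\|y_f\|_\gamma\le\eta_n\|\xf(0)\|+\frac\pi2\varepsilon_n\|u\|_\gamma .
\end{equation}

\emph{Step 2: the slow subsystem.} Drive \eqref{eq:slow} by this $y_f$ and call its output $v=-K(\bs x_s-\bs e_s)$. Variation of constants and (A1) yield
\begin{equation}\label{eq:voc}
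e^{\gamma t}\|\xs(t)\|\le Me^{-at}\|\xs(0)\|+M\kappa\int_0^te^{-a(t-\tau)}e^{\gamma\tau}|y_f(\tau)|\,d\tau .
\end{equation}
Since $|v|\le\sqrt2\kappa\|\xs\|$, Young's convolution inequality gives
\begin{equation}\label{eq:gains}
\|v\|_\gamma\le\frac{M\kappa}{\sqrt a}\|\xs(0)\|+g\|y_f\|_\gamma .
\end{equation}

\emph{Step 3: closing the loop.} The map $\Phi:u\mapsto v$ is affine. By \eqref{eq:gainf} and \eqref{eq:gains} with zero initial values, its linear part has norm at most $\frac\pi2g\varepsilon_n\le\frac12$. Thus $\Phi$ has exactly one fixed point $u$, and $\|u\|_\gamma\le2\|\Phi(0)\|_\gamma$. The control of any solution is a fixed point for every finite $T$, which proves uniqueness.

Now take the fixed point for $T=\infty$. Put $R=\|\xs(0)\|+\|\xf(0)\|$, and let $\lesssim$ hide constants independent of $n$, $t$ and the initial values. From \eqref{eq:gainf} and \eqref{eq:gains} we get $\|\Phi(0)\|_\gamma\lesssim R$, so $\|u\|_\gamma\lesssim R$ and $\|y_f\|_\gamma\lesssim R$. The Cauchy--Schwarz inequality in \eqref{eq:voc} then gives
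\[
e^{\gamma t}\|\xs(t)\|\lesssim R,\qquad\text{and hence}\qquad U:=\sup_{t\ge0}e^{\gamma t}|u(t)|\lesssim R .
\]
Finally, variation of constants in \eqref{eq:fast} gives $e^{\gamma t}|x_k(t)|\le|x_k(0)|+U|b_k|/\nu_k$. This square-summable majorant shows that $\xf$ is continuous in $\ell^2$, so a solution exists. It also shows that $e^{\gamma t}\|\xf(t)\|\le\|\xf(0)\|+\beta_nU\lesssim R$.
\end{proof}

\begin{remark}\label{rem:sol}
In \cite{GM} the series $y_f(t)$ is summed for each $t>0$, absolutely in case (a), and as an absolutely convergent series of blocks in case (b). This leads to the same solutions. Indeed, $c_kx_k(t)\to0$, so by the argument of Lemma \ref{lem:H} the block series has the same value as the ordinary one. For continuous $u$ the ordinary series converges in $L^2_{\rm loc}$ by Step 1, and the two limits agree almost everywhere.
\end{remark}

\begin{remark}\label{rem:mimo}
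For finitely many inputs and outputs, $b_k$ is a row, $c_k$ a column and $c_kb_k$ a matrix. The kernel in \eqref{eq:abel} is scalar, so both lemmas and the theorem hold with the same proofs once moduli are replaced by norms. This is the extension described in \cite[Remark 5.4]{GM}.
\end{remark}

\section{Application to the prototype system}\label{sec:ex}

For \eqref{eq:pde}, the block condition is treated in \cite[Remark 4.2]{GM} for rational $\xi$ and left open for irrational $\xi$. We do not decide that condition, but \eqref{H} can be checked directly for every $\xi\in[0,1)$. The first two series are dominated by multiples of $\sum k^{-2}$. With $\theta=\pi(1-\xi)\in(0,\pi]$,
\[
\frac{c_kb_k}{\lambda_k}=-\frac{2\sigma_k}{\sigma_k^2-r}\,\sin\big((k-\tfrac12)\theta\big),\qquad
\sum_{k=1}^N\sin\big((k-\tfrac12)\theta\big)=\frac{\sin^2(N\theta/2)}{\sin(\theta/2)} .
\]
Since $\sigma_k/(\sigma_k^2-r)$ eventually decreases to zero, the third series converges by Dirichlet's test.

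\begin{corollary}
Consider \eqref{eq:pde} in modal form. Let $\gamma>0$, and let $j$ be the number of eigenvalues $\lambda_k\ge-\gamma$. Assume $c_k\ne0$ for $k\le j$, which always holds for irrational $\xi$. Choose gains for the first $j$ modes that place the controller and observer eigenvalues in $\operatorname{Re}s<-\gamma$, and extend them by zeros to $K$ and $L$. Then, for all sufficiently large $n$, the closed loop is exponentially stable with rate $\gamma$ in $L^2(0,1)\times\R^n$.
\end{corollary}

\begin{proof}
Such gains exist because the $\lambda_k$ are distinct and $b_kc_k\ne0$ for $k\le j$. Their norms do not depend on $n$. The matrices $\Lambda_s-\bs b_sK$ and $\Lambda_s-L\bs c_s^T$ are block triangular, and their eigenvalues are the assigned ones and $\lambda_{j+1},\dots,\lambda_n$. Hence Proposition \ref{prop:app} below applies with some $\delta<-\gamma$.
\end{proof}

\section{Conclusions}

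The stability theorem of Gr\"une and Meurer follows from the identity \eqref{eq:abel} and one contraction. The $L^2$ gain of the residual modes tends to zero as soon as the static gain series converges, so no distinction between in-domain and boundary control is required. That convergence is a natural hypothesis, since it says that the output series is defined in the steady state $x_k=-b_k/\lambda_k$ produced by the input $u=1$. The argument relies on the eigenvalues being real.

\appendix
\section{A uniform eigenvalue margin suffices}

For scalar input and output, the uniform bound on $e^{\widetilde At}$ in (A1) can be dropped.

\begin{proposition}\label{prop:app}
Let \eqref{H} hold. Suppose that $\|K\|,\|L\|\le\kappa$ and that all eigenvalues of $\Lambda_s-\bs b_sK$ and $\Lambda_s-L\bs c_s^T$ have real part less than $\delta<0$, with $\kappa$ and $\delta$ independent of $n$. Then the conclusion of Theorem \ref{thm:main} holds for every $0<\gamma<|\delta|$, with $C$ possibly depending on $n$.
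\end{proposition}

\begin{proof}
For each $n$ there is $M_n$ with $\|e^{\widetilde At}\|\le M_ne^{\delta t}$. In the proof of Theorem \ref{thm:main}, the choice of $n_0$ depends on $M$ only through the gain $g$ in \eqref{eq:gains}. By Plancherel's theorem, $g$ may be replaced by any bound for $|P_n|$ on the line $\operatorname{Re}s=-\gamma$, where $P_n$ is the transfer function from $y_f$ to $v$. It suffices to find such a bound independent of $n$.

With $Q=(sI-\Lambda_s)^{-1}$ put
\[
f_n=1+KQ\bs b_s,\qquad d_n=1+\bs c_s^TQL,\qquad h_n=KQL .
\]
Let $w=\bs c_s^T\bs e_s+y_f$. The Laplace transforms at zero initial values satisfy $\bs e_s=-QLw$ and $\hat{\bs x}_s=Q(\bs b_sv+Lw)$. Hence $d_nw=y_f$ and $f_nv=-h_nw$, that is, $P_n=-h_n/(f_nd_n)$.

Let $\Omega=\{\operatorname{Re}s>\delta\}$. Choose $j$ with $\lambda_{j+1}\le\delta-1$, let $n\ge j$, and put $\chi(s)=\prod_{k\le j}(s-\lambda_k)$. For $s\in\Omega$ and $k>j$ we have $|s-\lambda_k|\ge\max\{\delta-\lambda_k,|s-\delta|\}$, and $\sum_{k>j}(b_k^2+c_k^2)/(\delta-\lambda_k)^2<\infty$ by \eqref{H}. The Cauchy--Schwarz inequality and dominated convergence therefore show that, uniformly in $n$,
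\begin{itemize}
\item[(i)] $f_n\to1$, $d_n\to1$ and $h_n\to0$ as $|s|\to\infty$ in $\Omega$;
\item[(ii)] the holomorphic functions $\chi f_n$, $\chi d_n$, $\chi h_n$ are locally bounded on $\Omega$.
\end{itemize}
The function
\[
\chi f_n=\frac{\det(sI-\Lambda_s+\bs b_sK)}{\prod_{j<k\le n}(s-\lambda_k)}
\]
has no zero in $\Omega$, and likewise $\chi d_n$ has none. By (ii) and Montel's theorem, both families are normal. Their limit functions do not vanish identically by (i), so they have no zeros by Hurwitz's theorem. Thus $|\chi f_n|$ and $|\chi d_n|$ are bounded away from zero on compact subsets of $\Omega$, uniformly in $n$. It follows that $P_n=-\chi\cdot(\chi h_n)/\big((\chi f_n)(\chi d_n)\big)$ is uniformly bounded on each compact segment of the line $\operatorname{Re}s=-\gamma$. Property (i) covers the rest of the line.
\end{proof}

\end{document}
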